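# Efficiency Limits of High Dimensional Rank-Type Tests for Sphericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high dimensional Spearman and Kendall tests for sphericity avoid estimating the center by using translation invariant U-statistics of order four. We study how efficient this method can be under elliptical distributions, as $n,p\to\infty$ at arbitrary relative rates. Consider a U-statistic of fixed order $m\ge4$ whose kernel is invariant under rigid motions, has uniformly bounded fourth moments, and has a uniformly nondegenerate second-order term. Its worst-case efficiency, relative to the sign test with known center, is at most $\{(1-3/M)(1+2/M)\}^{1/2}$, where $M=m(m-1)/2$. An explicit test based on affine hulls matches this bound up to $O(m^{-3})$, without moment conditions on the data. The optimal value is therefore $1-m^{-2}+O(m^{-3})$. The new test is exactly optimal in the subclass of leave-out trace statistics built from bounded scatter kernels. For $m=4$ it is the studentized Kendall test, with worst-case efficiency $3/4$. We also show that the nuisance-free null limits originally stated for the two rank tests fail for every fixed non-Gaussian normal scale mixture.

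**Key words:** Elliptical distribution; Kendall's tau; Large $p$, small $n$; Ramsey's theorem; Sphericity test; U-statistic; Worst-case efficiency.

## 1 Introduction

Suppose that we observe
$$X_i=\mu+\Lambda^{1/2}R_iu_i,\qquad i=1,\dots,n.$$
Here $u_i$ is uniform on the unit sphere of $\mathbb R^p$, $R_i$ has law $F$ on $(0,\infty)$, and all these variables are independent. The shape matrix $\Lambda$ is positive definite with $\operatorname{tr}\Lambda=p$. With $\mu$ and $F$ unknown, the problem is to test
$$H_0:\Lambda=I_p\quad\text{against}\quad H_1:\Lambda\ne I_p .$$
For fixed $p$, John (1971) treated normal data. Hallin and Paindaveine (2006) and Sirkiä et al. (2009) developed sign and rank tests.

For growing $p$, John's test was adapted by Ledoit and Wolf (2002) and Chen, Zhang and Zhong (2010). Optimality of such quadratic tests for normal data is studied by Cai and Ma (2013) and Hansen, Ploberger and Tong (2026). The relevant local alternatives are
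$$\delta=p^{-1}\operatorname{tr}(\Lambda-I_p)^2,\qquad n\delta/2\to\eta\in[0,\infty).\tag{1}$$
If $\mu$ is known, the spatial sign test is valid for every $F$ (Paindaveine and Verdebout 2016) and has limiting power $\Phi(\eta-z_\alpha)$. Zou et al. (2014) obtained this power with an estimated center, using a bias correction that requires $p=O(n^2)$.

To remove that restriction, Feng (2015) proposed two statistics that involve only $U_{ij}=(X_i-X_j)/\|X_i-X_j\|$:
$$\tilde Q_S=2p\operatorname{ave}(U_{ij}^TU_{kl}\,U_{kj}^TU_{il})-1,\qquad \tilde Q_K=p\operatorname{ave}(U_{ij}^TU_{kl})^2-1 .$$
The averages run over distinct indices. See also Feng and Liu (2017) and the review in Feng (2026, Section 3.5.2). Theorems 1–3 of Feng (2015) state that both statistics have the null limit and local power of the sign test under every elliptical distribution. Eliminating the center by a U-statistic would then cost nothing.

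We show that it has a cost, and that changing the kernel cannot remove it. Under conditions (C1)–(C3) below, the least possible worst-case loss of efficiency at order $m$ is $m^{-2}+O(m^{-3})$. For statistics of trace type we find the exact optimum at every order, together with a test that attains it. We also correct the limit theory of $\tilde Q_K$ and show that $\tilde Q_S$ can be asymptotically biased.

Worst-case efficiency as a criterion goes back to Hodges and Lehmann (1956). The closest earlier construction known to us is the symmetrization of arbitrary order of Dümbgen, Pauly and Schweizer (2015, Section 3.3), which uses covariance matrices of subsamples in fixed dimension. The random subspaces we use have the law studied by Chikuse (1990). Using Ramsey's theorem to make a procedure depend only on an ordering is an idea from complexity theory (Moran, Snir and Manber 1985). We also use the familiar representation of choice probabilities by exponential variables (Yellott 1977).

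## 2 High-dimensional location-free tests

Throughout, $m\ge4$ is fixed, $M=\binom m2$, and $p=p_n\to\infty$ at any rate. The law $F$ may depend on $n$, and $E_0$ denotes expectation under $H_0$.

A test *guarantees efficiency* $e$ if, for every sequence of radial laws, it has asymptotic level at most $\alpha$ and lower limiting power at least $\Phi(e\eta-z_\alpha)$ under all alternatives (1). Since $\eta$ is proportional to $n$, the number $e$ is a ratio of sample sizes.

### 2.1 Bounds for invariant U-statistics

Let $T_n$ be the U-statistic with symmetric kernel $h_n(x_1,\dots,x_m)$. Define
$$g_n(X_1,X_2)=E_0(h_n\mid X_1,X_2)-E_0(h_n\mid R_1,R_2),\qquad \zeta_n(F)=E_0\,g_n^2 .$$
We assume the following.

- **(C1)** $h_n$ is unchanged by $x_i\mapsto Ox_i+c$, for every orthogonal $O$ and vector $c$.
- **(C2)** $\sup_{n,F}E_0h_n^4<\infty$.
- **(C3)** $\liminf_n\inf_F\zeta_n(F)>0$.

Conditions (C2) and (C3) make the fluctuations of $T_n$ given the radii of order $1/n$. We shall see that $\tilde Q_K$ and $\tilde Q_S$ satisfy all three conditions. The kernel need not be smooth, scale invariant or unbiased.

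The tests considered reject when $T_n>c_n$. The critical value may be any random variable that is invariant under orthogonal maps about $\mu$ and that, under $H_0$, is within $o_p(n^{-1})$ of a function of $R_1,\dots,R_n$. It may use knowledge of $\mu$ and $F$. This covers consistent invariant studentization and oracle bias corrections.

A *normal scale mixture* is a model with $R_iu_i=S_i^{1/2}Z_i$, where $Z_i\sim N(0,I_p)$ is independent of $S_i>0$. We call it *fixed* if the law of $S_i$ does not depend on $n$. For $\eta>0$ put
$$q=\lfloor p/2\rfloor,\qquad\theta=(2\eta/n)^{1/2},\qquad\Lambda_n^*=I_p+\theta\operatorname{diag}(I_q,-I_q,0_{p-2q}).$$
This sequence satisfies (1).

**Theorem 1.** *Assume (C1)–(C3), and let*
$$\bar e_m=\{(1-3/M)(1+2/M)\}^{1/2}.$$
*For all $\eta,\varepsilon>0$ there is a fixed normal scale mixture, whose mixing law has a density with compact support in $(0,\infty)$, with the following property. Every test $T_n>c_n$ of asymptotic level at most $\alpha$ in this model satisfies*
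$$\liminf_n P_{\Lambda_n^*}(T_n>c_n)\le\Phi(\bar e_m\eta-z_\alpha)+\varepsilon .$$

The reason is geometric. Among $m$ observations with very different radii, the innermost one serves as the center, and its direction is lost. The angle between the next two is also lost, because it is confounded with the unknown radii. Ramsey's theorem supplies a set of scales on which the kernel can weight the remaining pairs only by their ranks.

For statistics that estimate traces by the leave-out method, the bound can be made exact. A *scatter kernel* is a function $A(x_1,\dots,x_k)$, symmetric in its arguments and possibly dependent on $n$, with values in the traceless symmetric matrices. We require its Frobenius norm to be bounded uniformly in $n$ and $x$, and
$$A(Ox_1+c,\dots,Ox_k+c)=OA(x_1,\dots,x_k)O^T .$$
We say that $T_n$ is of *trace type* if $h_n$ is the symmetrization of a sum of a fixed number of terms $p\operatorname{tr}(AB)$. In each term, $A$ and $B$ are scatter kernels evaluated on fixed disjoint sets of arguments. Define
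$$\pi_j=j^{-2}-(j+1)^{-2},\qquad \underline e_m=\Big(\sum_{i,j\ge1,\ i+j\le m-2}\pi_i\pi_j\Big)^{1/2}.$$

**Theorem 2.** *If $T_n$ satisfies (C1)–(C3) and is of trace type, then Theorem 1 holds with $\underline e_m$ in place of $\bar e_m$.*

### 2.2 The affine hull test

For an index set $\mathcal A$, let $\Pi_{\mathcal A}$ be the orthogonal projection onto $\operatorname{span}\{X_i-X_j:i,j\in\mathcal A\}$. For two points this is Kendall's kernel $U_{ij}U_{ij}^T$. For $a,b\ge1$ define
$$Q_{ab}=\operatorname{ave}\frac{p\operatorname{tr}(\Pi_{\mathcal A}\Pi_{\mathcal B})-ab}{(a+1)(b+1)},$$
averaging over disjoint sets with $|\mathcal A|=a+1$ and $|\mathcal B|=b+1$.

Let $P_l(s)=\sum_k\binom lk\binom{l+k}k(-s)^k$ be the Legendre polynomials on $[0,1]$, and put
$$f_j=1-\frac1{(j+1)^2}\sum_{l=0}^j(2l+1)P_l,\qquad d_j=f_j-f_{j-1}.$$
Each $d_j$ has degree $j$ and vanishes at zero. Hence there are unique coefficients $c_{ab}=c_{ba}$ such that
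$$W_m(s,t):=\sum_{i+j\le m-2}d_i(s)d_j(t)=\sum_{a+b\le m-2}c_{ab}\{1-(1-s)^a\}\{1-(1-t)^b\},\tag{2}$$
where all indices are positive. The *affine hull statistic* is
$$Q^{(m)}=\sum_{a+b\le m-2}c_{ab}Q_{ab}.$$
For example,
$$Q^{(4)}=\tfrac9{16}\tilde Q_K,\qquad Q^{(5)}=10\,Q_{12}-\tfrac{41}4\,Q_{11}.$$

Write $h_n$ for its symmetric kernel of order $m$. Let $\hat\zeta$ be the average of
$$h_n(X_1,X_2,X_3,\dots,X_m)\,h_n(X_1,X_2,X_{m+1},\dots,X_{2m-2})$$
over all ordered choices of $2m-2$ distinct observations, or just over $\lfloor n/(2m-2)\rfloor$ disjoint choices. Put $\hat\sigma^2=M^2\binom n2^{-1}\max(\hat\zeta,0)$, and reject $H_0$ when $Q^{(m)}>z_\alpha\hat\sigma$. With the second version of $\hat\zeta$, the test can be computed from the Gram matrix in $O(n^2p+n^m)$ operations.

To describe its power, let $\mathcal E_i$ be independent standard exponential variables, independent of the data. Let $F^*$ be the distribution function of $R_1^2\mathcal E_1$. Then $\xi_i=F^*(R_i^2\mathcal E_i)$ is uniform on $(0,1)$. Define
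$$v_m(F)=E\Big(\big[E\{W_m(\xi_1,\xi_2)\mid R_1,R_2\}\big]^2\Big),\qquad e_m(F)=\underline e_m^2/v_m(F)^{1/2}.$$

**Theorem 3.** *The statistic $Q^{(m)}$ is of trace type and satisfies (C1)–(C3). Its null mean is exactly zero when $p\ge m$. For every sequence $F_n$ and all alternatives (1), including $H_0$,*
$$Q^{(m)}/\hat\sigma-e_m(F_n)\,\eta\ \xrightarrow{\mathcal L}\ N(0,1).$$
*Moreover, $\underline e_m\le e_m(F)\le1$ for every $F$.*

**Corollary 1.** *Let $e_m^*$ be the supremum of the efficiencies guaranteed by tests $T_n>c_n$ of order $m$ that satisfy (C1)–(C3). Then*
$$\underline e_m\le e_m^*\le\bar e_m,\qquad e_m^*=1-m^{-2}+O(m^{-3})\quad(m\to\infty).$$
*Among those of trace type the supremum is exactly $\underline e_m$, and the affine hull test attains it.*

### 2.3 The Kendall and Spearman tests

Let $\sigma_0^2=4(p-1)/\{n(n-1)(p+2)\}$ be the null variance stated in Feng (2015), and define
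$$\kappa(F)=4E\frac{R_1^4}{(R_1^2+R_2^2)(R_1^2+R_3^2)}.$$

**Corollary 2.**

*(i) For every sequence $F_n$ and all alternatives (1),*
$$(\tilde Q_K-\delta)/\{\kappa(F_n)\sigma_0\}\xrightarrow{\mathcal L}N(0,1).$$
*The bounds $1\le\kappa(F)\le4/3$ hold and are sharp.*

*(ii) In a fixed normal scale mixture with nonconstant $S_i$, the factor $\kappa(F_n)$ has a limit greater than one. Under $H_0$ in this model, $\tilde Q_S$ converges in probability to a negative constant, so $\tilde Q_S/\sigma_0\to-\infty$.*

*(iii) $\tilde Q_S$ satisfies (C1)–(C3). Thus no critical value allowed in Section 2.1 makes it guarantee an efficiency above $(2/3)^{1/2}$.*

Part (ii) contradicts Theorems 1 and 3(i) of Feng (2015). The source of the discrepancy is Lemma 1 there, which asserts that $E_0U_{12}^TU_{13}\to1/2$. The proof of (ii) shows that the limit is smaller for these mixtures.

## 3 Numerical comparison

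The figures in this section come from the limiting formulas, not from simulation.

**Table 1.** Worst-case efficiency by order.

| $m$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Affine hull test, $\underline e_m$ | 0.750 | 0.878 | 0.929 | 0.968 | 0.982 |
| Upper bound, $\bar e_m$ | 0.816 | 0.917 | 0.952 | 0.978 | 0.987 |

At nominal level 5%, the limiting size of the test $\tilde Q_K>z_\alpha\sigma_0$ has supremum $1-\Phi(3z_\alpha/4)\approx10.9\%$.

In Scenario (III) of Feng (2015), $S_i$ equals 1 or 9 with probabilities 0.8 and 0.2. There $\kappa\to1.1024$, and the limiting size is 6.8%. The studentized Kendall test has efficiency 0.907, while $Q^{(5)}$ has efficiency 0.995. The null limit of $\tilde Q_S$ is about $-0.008$, which is small compared with $\sigma_0$ at the sample sizes $n\le30$ simulated in that paper.

## 4 Discussion

Once studentized, Kendall's test has the best guarantee among trace type tests of order four. Passing to order five halves the worst-case loss. No fixed order removes the loss under (C1)–(C3).

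The bounds do not apply to orders that grow with $n$, or to tests that estimate the center from the whole sample. The unfavorable law in Theorem 1 depends on the kernel and is spread over many scales, so the loss at a given law can be much smaller. We have not determined $e_m^*$ exactly outside the trace type class. For instance, we know only that $3/4\le e_4^*\le(2/3)^{1/2}$.

## 5 Appendix

### Appendix A: Some useful lemmas

We take $\mu=0$. Constants $C$, and those in $O(\cdot)$, do not depend on $F$ or on the integers $K,L$ introduced below. Put
$$\mathbf R=(R_1,\dots,R_n),\qquad\phi_{ij}=\frac{p(u_i^Tu_j)^2-1}{\sqrt2},\qquad \mathbb U_n(k)=\binom n2^{-1/2}\sum_{i<j}k(X_i,X_j).$$
Then $E\phi_{ij}=0$ and $E\phi_{ij}^2=(p-1)/(p+2)$.

We use two standard facts.

- The traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $\nu=(p-1)(p+2)/2$. By Schur's lemma, an invariant symmetric operator on this space is scalar.
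- A U-statistic with kernel $k$ of fixed order differs from the sum of its Hoeffding components of order at most $j$ by a term with second moment at most $Cn^{-j-1}Ek^2$ (Serfling 1980, Chapter 5).

Taking $F$ uniform on $\{r_1,\dots,r_m\}$ in (C2) shows that $E_0(h_n^4\mid R_1=r_1,\dots,R_m=r_m)\le C$ for all $r_i$. By rotation invariance, $E_0(h_n\mid X_1)=E_0(h_n\mid R_1)$. The second fact, applied to $h_n-E_0(h_n\mid\mathbf R)$, therefore gives under $H_0$
$$T_n-E_0(T_n\mid\mathbf R)=M\binom n2^{-1/2}\mathbb U_n(g_n)+O_p(n^{-3/2}).\tag{3}$$

Call a sequence of symmetric kernels $k_n$ *diffuse* if the functions $(u,u')\mapsto k_n(ru,r'u')$ have three properties, uniformly in $r,r'$. They have mean zero in each argument, their fourth moments are bounded, and their norms as integral operators on the sphere tend to zero. Linear combinations of diffuse kernels are diffuse.

**Lemma 1.** *Under (C1) and (C2), $g_n$ is diffuse. If $k_n$ is diffuse and $E_0k_n^2\to v$, then the conditional null law of $\mathbb U_n(k_n)$ given $\mathbf R$ converges weakly to $N(0,v)$, in probability.*

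**Proof.** The function $g_n(ru,r'u')$ depends on $u,u'$ only through $u^Tu'$ and has mean zero. Its operator kills constants. It is scalar on each space of spherical harmonics of positive degree, and these spaces have dimension at least $p$. Its Hilbert–Schmidt norm is bounded, so its operator norm is at most $Cp^{-1/2}$.

The conditional variance $v_n$ of $\mathbb U_n(k_n)$ is a U-statistic with bounded kernel, so $v_n\to v$ in probability. We may suppose $v>0$.

Expand the conditional fourth moment. Terms in which some index occurs only once vanish. Terms with at most three distinct indices contribute $O(1/n)$. Two disjoint repeated pairs contribute $3v_n^2+O(1/n)$. The remaining terms are four-cycles. Each is the trace of a product of four operators, which is bounded by two operator norms times two Hilbert–Schmidt norms. They contribute $o(1)$.

Theorem 2.1 of de Jong (1987) concerns sums of degenerate pair terms in independent variables. It gives asymptotic normality if the standardized fourth moment tends to 3 and the largest share of the variance involving one index tends to zero. That share is $O_p(1/n)$ here. ∎

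**Lemma 2.** *Assume (C1)–(C3) and a fixed normal scale mixture. Suppose that $E_0(g_n\phi_{12})/\zeta_n^{1/2}\to e$ along a subsequence. Along it, a test $T_n>c_n$ of asymptotic level at most $\alpha$ has upper limiting power at most $\Phi\{\max(e,0)\eta-z_\alpha\}$ at $\Lambda_n^*$.*

**Proof.** Write $X_i=S_i^{1/2}Z_i$ with $Z_i\sim N(0,\Lambda)$, and work on the space of the pairs $(S_i,Z_i)$. Put $\sigma=\sqrt2\eta$.

*Step 1: a mixture of alternatives.* For an orthogonal $q\times q$ matrix $O$, let
$$J_O=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},$$
bordered by zeros if $p$ is odd. Each $I+\theta J_O$ is orthogonally conjugate to $\Lambda_n^*$, so the test has the same power at all of them. Let $\mathcal L_n$ be the likelihood ratio of their mixture over Haar distributed $O$.

A Gaussian integral shows that the null inner product of the likelihood ratios for $O$ and $O'$ is
$$\det(I-\theta^2J_OJ_{O'})^{-n/2}=\det(I-\theta^2O^TO')^{-n}.$$
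By Molien's formula, the coefficient of $t^k$ in $\int\det(I-tO)^{-n}dO$ is the dimension of the space of homogeneous orthogonally invariant polynomials of degree $k$ in $n$ vectors. These invariants are generated by the $n(n+1)/2$ inner products (Weyl 1939, Chapter II). Hence
$$E_0\mathcal L_n^2\le(1-\theta^4)^{-n(n+1)/2}\to e^{\sigma^2}.\tag{4}$$

*Step 2: the form of the likelihood ratio.* Let $x_i,y_i$ be the first two blocks of $q$ coordinates of $Z_i$. Put
$$\psi(Z_i,Z_j)=q^{-1}(x_i^Tx_j)(y_i^Ty_j),\qquad Y_n=\binom n2^{-1/2}\sum_{i<j}\psi(Z_i,Z_j).$$
The kernel $\psi_0=\psi(\sqrt p\,u_1,\sqrt p\,u_2)$ is diffuse, with operator norm at most $1/q$ and second moment tending to one. The difference $\psi-\psi_0$ is degenerate and tends to zero in $L^2$. Under $H_0$, therefore, $Y_n=\mathbb U_n(\psi_0)+o_p(1)\xrightarrow{\mathcal L}N(0,1)$.

The law of $Y_n$ under $I+\theta J_O$ does not depend on $O$. So take $y_i=\theta x_i+(1-\theta^2)^{1/2}y_i'$, with independent standard normal $y_i'$. Then $Y_n$ is the sum of three terms:

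- $1-\theta^2$ times a null copy of $Y_n$;
- a centered cross term with variance at most $2\theta^2(n+q)/q\to0$;
- $\theta^2\binom n2^{-1/2}\sum_{i<j}(x_i^Tx_j)^2/q$, which tends to $\sigma$ in probability.

The variance bound uses $E\|\sum_{i\ne j}x_ix_i^Tx_j\|^2=(n-1)q(n+q)$. Thus $Y_n\xrightarrow{\mathcal L}N(\sigma,1)$ under the mixture.

Let $\chi_K(y)=\min(e^{\sigma y-\sigma^2/2},K)$ and $N\sim N(0,1)$. By (4),
$$\limsup_nE_0\{\mathcal L_n-\chi_K(Y_n)\}^2\le e^{\sigma^2}-2E\chi_K(N+\sigma)+E\chi_K(N)^2,\tag{5}$$
and the right side tends to zero as $K\to\infty$.

*Step 3: the power.* We have $\psi=(2q)^{-1}\operatorname{tr}\{Z_1Z_1^T\,\mathcal P(Z_2Z_2^T)\}$, where $\mathcal P$ is the projection, of rank $q^2$, onto the two off-diagonal $q\times q$ blocks. By Schur's lemma, the average of $\psi_0$ over simultaneous rotations of its arguments is
$$\frac{qp}{2\nu}\sqrt2\,\phi_{12}=\{2^{-1/2}+o(1)\}\phi_{12}.$$
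Since $g_n$ is rotation invariant, $E_0(g_n\psi_0)/\zeta_n^{1/2}\to e/\sqrt2$.

Put $V_n=\mathbb U_n(g_n)/\zeta_n^{1/2}$. By Lemma 1 and the Cramér–Wold device, $(V_n,Y_n)$ given $\mathbf R$ is asymptotically standard bivariate normal under $H_0$, with correlation $e/\sqrt2$. By (3), the rejection region agrees with a region $\{V_n>t_n(\mathbf R)\}$ outside an event of vanishing null probability.

Using (4) and (5), the size is $E_0\Phi(-t_n)+o(1)$ and the power is $E_0\Phi(e\eta-t_n)+o(1)$. For $e\le0$ the claim is immediate. For $e>0$ it follows from Jensen's inequality, because $x\mapsto\Phi\{e\eta+\Phi^{-1}(x)\}$ is increasing and concave. ∎

For integers $K\ge2$ and $k_1<\dots<k_m$, let $E_{\mathbf k}$ denote null expectation when $X_i=S_i^{1/2}Z_i$, with $S_i$ uniform on $[K^{k_i},2K^{k_i}]$. Let
$$\mathcal H=\{(1,2),(1,3),\dots,(1,m),(2,3)\}.$$

**Lemma 3.** *Under (C1) and (C2), $\limsup_n|E_{\mathbf k}(h_n\phi_{ij})|\le CK^{-1/2}$ for every $(i,j)\in\mathcal H$ and every $\mathbf k$.*

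**Proof.** Put $s_i=R_i^2/p$ and $G_{ij}=\sqrt p\,u_i^Tu_j$. The vectors $s$ and $G$ are independent. Since $S_i$ has a density and $s_i/S_i\to1$ independently of $S_i$, the law of $s$ converges to that of $S$ in total variation.

The density of $G$ is proportional to $\det\{(u_i^Tu_j)_{i,j\le m}\}^{(p-m-1)/2}$ (Muirhead 1982, Section 5.1). This expression converges locally uniformly to $\exp(-\sum_{i<j}G_{ij}^2/2)$, and $G$ is tight. Hence $(s,G)\to(S,N)$ in total variation, where the $N_{ij}$ are independent standard normal variables, independent of $S$.

Let $b_{ij}=(s_is_j)^{1/2}G_{ij}$. The equations $a_i+a_j=b_{ij}$, $(i,j)\in\mathcal H$, have a unique solution $a\in\mathbb R^m$. Set $y_{ij}=b_{ij}-a_i-a_j$. Then $y_{ij}=0$ on $\mathcal H$, and otherwise
$$y_{ij}=b_{ij}-b_{1i}-b_{1j}+b_{12}+b_{13}-b_{23}.\tag{6}$$
With $s_i'=s_i-2a_i/\sqrt p$ we have
$$p^{-1}\|X_i-X_j\|^2=s_i'+s_j'-2y_{ij}/\sqrt p .$$
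By (C1), $h_n$ is a function of these distances, and so of $(s',y)$.

Keep only the coordinates of $y$ outside $\mathcal H$. The map $(s,G)\mapsto(s,a,y)$ is a diffeomorphism that does not depend on $p$. The map $(s,a,y)\mapsto(s',a,y)$ is linear and tends to the identity. Thus $(s',a,y)$ converges in total variation to $(S,a^\infty,y^\infty)$, the image of $(S,N)$ under the first map.

For $(i,j)\notin\mathcal H$ we have $i\ge2$ and $j\ge4$. By (6), $y_{ij}^\infty/(S_iS_j)^{1/2}$ is $N_{ij}$ plus a linear combination of the normal variables indexed by $\mathcal H$, with coefficients $O(K^{-1/2})$. Given $S$, the covariance matrix of these normalized variables is at least the identity.

Now fix $(i,j)\in\mathcal H$. Given $S$, the squared multiple correlation $\rho^2$ of $N_{ij}$ with $y^\infty$ is therefore at most $C/K$. For $\phi^\infty=(N_{ij}^2-1)/\sqrt2$, the conditional $L^2$ norm of $E(\phi^\infty\mid S,y^\infty)$ given $S$ equals $\rho^2$.

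Couple the variables so that $(s',a,y)=(S,a^\infty,y^\infty)$ with probability tending to one. Since $G_{ij}=(a_i+a_j)/(s_is_j)^{1/2}$, we get $\phi_{ij}-\phi^\infty\to0$ in probability. Both variables are bounded in $L^2$, so the convergence also holds in $L^1$. Therefore $\Xi=E_{\mathbf k}(\phi_{ij}\mid s',y)$ satisfies
$$\|\Xi\|_1=\sup_{|f|\le1}E_{\mathbf k}\{f(s',y)\phi_{ij}\}\le C/K+o(1),\qquad\|\Xi\|_2\le1 .$$
By Hölder's inequality,
$$|E_{\mathbf k}(h_n\phi_{ij})|\le\|h_n\|_4\|\Xi\|_{4/3}\le C\|\Xi\|_1^{1/2}\|\Xi\|_2^{1/2}.\qquad∎$$

On the triangle $0<s<t<1$, write $\langle W,W'\rangle=2\iint WW'\,ds\,dt$, with corresponding norm $\|\cdot\|$.

**Lemma 4.** *Let $W$ be a polynomial in $(s,t)$ of degree at most $m-2$.*

*(i) If $W=sH$ for a polynomial $H$ with $H(0,0)=0$, then $\langle1,W\rangle\le\bar e_m\|W\|$.*

*(ii) If $W$ is symmetric and divisible by $st$, then $\langle1,W\rangle\le\underline e_m\|W\|$. Also $\langle1,W_m\rangle=\|W_m\|^2=\underline e_m^2$.*

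**Proof.** (i) In this part, $H$ ranges over polynomials of degree at most $m-3$. Let $\Psi_1(s)=-P_{m-1}'(s)/(2M)$. Then $\Psi_1(0)=1$ and $\Psi_1'(0)=-(M-1)$.

The polynomial $\int_s^1sH\,dt$ has degree at most $m-1$ and vanishes at 0 and 1. Integration by parts gives $\langle sH,\Psi_1\rangle=0$. Since $1-\Psi_1$ is of the form $sH$,
$$\|\Psi_1\|^2=\langle1,\Psi_1\rangle=2\int_0^1(1-s)\Psi_1(s)\,ds=1/M .$$

Next let $\Psi_2=s\mathcal J(t)$, where
$$\mathcal J(t)=\frac{4!}{(m+1)!}\,t^{-4}\frac{d^{m-3}}{dt^{m-3}}\{t^{m+1}(1-t)^{m-3}\}.$$
This polynomial has degree $m-3$, and $\mathcal J(0)=1$. Integration by parts gives
$$\int_0^1t^k\mathcal J\,dt=0\quad(4\le k\le m),\qquad\int_0^1t^3\mathcal J\,dt=\frac14\binom{m+1}4^{-2}.$$
Since $\binom{m+1}4=M(M-1)/6$, integrating first in $s$ yields
$$\langle sH,\Psi_2\rangle=\beta H(0,0),\qquad\beta=6/\{M^2(M-1)^2\}.$$
In particular, $\|\Psi_2\|^2=\beta$ and $\langle1,\Psi_2\rangle=\langle1-\Psi_1,\Psi_2\rangle=(M-1)\beta$.

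The functions $\Psi_1,\Psi_2,W$ are mutually orthogonal. For $W\neq0$, Bessel's inequality gives
$$\langle1,W\rangle^2/\|W\|^2\le1-1/M-6/M^2=\bar e_m^2 .$$

(ii) Let $\mathcal V_j\subset L^2[0,1]$ consist of the polynomials of degree at most $j$ that vanish at zero. The function $\sum_{l\le j}(2l+1)P_l$ represents evaluation at zero on polynomials of degree at most $j$. Hence $f_j$ is the projection of 1 onto $\mathcal V_j$, and $\int f_j=\int f_j^2=1-(j+1)^{-2}$.

It follows that $d_1,\dots,d_j$ is an orthogonal basis of $\mathcal V_j$, with $\int d_i=\int d_i^2=\pi_i$. On the unit square, $W_m$ is thus the projection of 1 onto the polynomials of degree at most $m-2$ that are divisible by $st$. Its squared norm is $\underline e_m^2$. For symmetric functions, the inner products on the square and the triangle agree. ∎

**Lemma 5.** *Assume $H_0$.*

*(i) Let $A,B$ be scatter kernels with $k,k'$ arguments, $k+k'\le m$. Let $h_n$ be the symmetrization of $p\operatorname{tr}(AB)$ on disjoint sets of arguments. Put $\omega_A(r)=\frac p{p-1}E_0(u_1^TAu_1\mid R_1=r)$, and define $\omega_B$ likewise. Then $E_0(h_n\mid\mathbf R)=0$ and*
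$$Mg_n=2^{-1/2}kk'\{\omega_A(R_1)\omega_B(R_2)+\omega_B(R_1)\omega_A(R_2)\}\phi_{12}.$$

*(ii) Let $\mathcal A=\{1,\dots,k\}$. Conditionally on the radii, and uniformly in their values,*
$$u_1^T\Pi_{\mathcal A}u_1-\Big(1-R_1^{-2}\Big/\sum_{i\le k}R_i^{-2}\Big)\to0\quad\text{in }L^1 .$$

**Proof.** (i) The matrix $E_0(A\mid\mathbf R)$ is invariant and traceless, so it is zero. Invariance under the orthogonal maps that fix $u$ gives
$$E_0(A\mid X_1=ru)=\omega_A(r)(uu^T-I/p).$$
There are $2M$ ways to place $X_1,X_2$ among the arguments. A placement contributes only if it puts one in each set. The formula follows from $p\operatorname{tr}\{(u_1u_1^T-I/p)(u_2u_2^T-I/p)\}=\sqrt2\phi_{12}$.

(ii) Let $\mathsf U=(u_1,\dots,u_k)$ and $\mathsf G=\mathsf U^T\mathsf U$. Let $v$ be the unit vector proportional to $(R_i^{-1})_{i\le k}$, and let the columns of $\mathsf V$ be an orthonormal basis of $v^\perp$. The differences of the observations span the column space of $\mathsf U\mathsf V$. Thus $u_1^T\Pi_{\mathcal A}u_1$ is the first diagonal entry of
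$$\mathsf G\mathsf V(\mathsf V^T\mathsf G\mathsf V)^{-1}\mathsf V^T\mathsf G .$$
Since $\mathsf G\to I$ in probability, this entry differs from $1-v_1^2$ by $o_p(1)$, uniformly in $v$. Both quantities lie in $[0,1]$. ∎

For the last lemma, couple $X_i$ with the null observation $X_i^0=R_iu_i$. Fix disjoint sets of sizes $a+1$ and $b+1$, and put $k_\Lambda=p\operatorname{tr}(\Pi_{\mathcal A}\Pi_{\mathcal B})-ab$. Let $k_I$ be the same quantity computed from the $X_i^0$.

**Lemma 6.** *If $p\to\infty$ and $\delta\to0$, then the following hold uniformly in $F$.*

*(i) $k_\Lambda$ and $k_I$ are bounded in $L^4$, and $k_\Lambda-k_I\to0$ in $L^4$.*

*(ii) $Ek_\Lambda=ab\,\delta\{1+o(1)\}$.*

*(iii) $E[\{E(k_\Lambda\mid X_i,\,i\in\mathcal A)\}^2]=\delta\cdot o(1)$.*

**Proof.** The differences of the $X_i^0$, $i\in\mathcal A$, almost surely span an $a$-dimensional subspace. Its law is rotation invariant, hence uniform. The span for the $X_i$ is its image under $\Lambda^{1/2}$. We may therefore take $\Pi_{\mathcal A},\Pi_{\mathcal B}$ to project onto the column spaces of $\Lambda^{1/2}Z$ and $\Lambda^{1/2}Z'$, where $Z,Z'$ are independent standard normal matrices of sizes $p\times a$ and $p\times b$. This removes $F$.

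Take $\Lambda=\operatorname{diag}(\lambda_l)$. Then $\max_l\lambda_l\le1+(p\delta)^{1/2}=o(p)$, and at most $4p\delta$ eigenvalues are below $1/2$.

(i) With $Y=Z^T\Lambda Z'/\sqrt p$,
$$k_\Lambda+ab=\operatorname{tr}\{(Z^T\Lambda Z/p)^{-1}Y(Z'^T\Lambda Z'/p)^{-1}Y^T\}.$$
Both inverted matrices tend to the identity in probability. Each dominates $(2p)^{-1}$ times a standard Wishart matrix with at least $p/2$ degrees of freedom. Every moment of their inverses is therefore bounded for large $p$.

The entries of $Y$ are Gaussian bilinear forms with variance $1+\delta$, so all their moments are bounded. The entries of $Y-Z^TZ'/\sqrt p$ have variance $\delta$. These facts prove (i).

(ii) Put $\Pi_{\mathcal A}^\circ=\Pi_{\mathcal A}-aI/p$ and $\Gamma_a=E\Pi_{\mathcal A}^\circ$. This matrix is traceless, and it is diagonal by sign symmetry. Let $z_l^T$ be the rows of $Z$. Fix $l\ne l'$ and write
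$$\lambda=\lambda_l,\qquad\lambda'=\lambda_{l'},\qquad N=\sum_{j\ne l,l'}\lambda_jz_jz_j^T,$$
$$x=z_l^TN^{-1}z_l,\qquad y=z_{l'}^TN^{-1}z_{l'},\qquad\rho=1+\lambda\lambda'\{xy-(z_l^TN^{-1}z_{l'})^2\}\ge1 .$$
Then $\det(Z^T\Lambda Z)=(\rho+\lambda x+\lambda'y)\det N$. Also $(\Pi_{\mathcal A})_{ll}=\lambda_l\,\partial\log\det(Z^T\Lambda Z)/\partial\lambda_l$. Hence
$$(\Pi_{\mathcal A})_{ll}-(\Pi_{\mathcal A})_{l'l'}=\frac{\lambda x-\lambda'y}{\rho+\lambda x+\lambda'y}.$$
Averaging over the exchange of $z_l$ and $z_{l'}$ gives
$$(\Gamma_a)_{ll}-(\Gamma_a)_{l'l'}=(\lambda-\lambda')\,E\frac{\rho(x+y)+2(\lambda+\lambda')xy}{2(\rho+\lambda x+\lambda'y)(\rho+\lambda y+\lambda'x)}.$$
As in (i), $px$ and $py$ have bounded moments and converge in law to $\chi_a^2$, uniformly in $l,l'$. Since $\lambda,\lambda'=o(p)$, the expectation is $(a/p)\{1+o(1)\}$ uniformly. Consequently,
$$Ek_\Lambda=p\operatorname{tr}(\Gamma_a\Gamma_b)=\frac12\sum_{l,l'}\{(\Gamma_a)_{ll}-(\Gamma_a)_{l'l'}\}\{(\Gamma_b)_{ll}-(\Gamma_b)_{l'l'}\}=ab\,\delta\{1+o(1)\}.$$

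(iii) Consider the operator $\mathcal C_\Lambda(D)=pE\{\Pi_{\mathcal A}^\circ\operatorname{tr}(\Pi_{\mathcal A}^\circ D)\}$ on traceless symmetric matrices. It has the same norm as the integral operator with kernel $k_\Lambda(Z,Z')$ for $b=a$, since the two have the forms $\mathcal T^*\mathcal T$ and $\mathcal T\mathcal T^*$.

By Schur's lemma, $\|\mathcal C_I\|\le pa/\nu$. By (i), $\|\mathcal C_\Lambda\|\le\|\mathcal C_I\|+\|k_\Lambda-k_I\|_2\to0$. The quantity in (iii) is
$$E\{p\operatorname{tr}(\Pi_{\mathcal A}^\circ\Gamma_b)\}^2\le\|\mathcal C_\Lambda\|\,p\operatorname{tr}(\Gamma_b^2),$$
and $p\operatorname{tr}(\Gamma_b^2)=O(\delta)$ by (ii). ∎

### Appendix B: Proof of Theorems

**Proof of Theorem 1.** Fix a large integer $L$, and let $K=L^2$. The numbers $E_{\mathbf k}(h_n\phi_{ij})$ are uniformly bounded. By a diagonal argument, pass to a subsequence along which they converge for every $\mathbf k$ and all $i<j$.

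Color each $m$-subset $\mathbf k$ of the positive integers by its vector of limits, rounded to a grid of mesh $1/L$. There are finitely many colors. By Ramsey's (1930) theorem, there is an infinite set whose $m$-subsets all have the same color. Choose $j_1<\dots<j_L$ from it. Then there are bounded constants $\gamma_{ij}$ such that, for all large $n$ in the subsequence and all $m$-subsets $\mathbf k$ of $\{j_1,\dots,j_L\}$,
$$|E_{\mathbf k}(h_n\phi_{ij})-\gamma_{ij}|\le C/L .$$
By Lemma 3 we may take $\gamma_{ij}=0$ on $\mathcal H$.

Define the mixing law as follows. Draw a label $\ell$ uniformly from $\{1,\dots,L\}$, and then draw $S$ uniformly from $[K^{j_\ell},2K^{j_\ell}]$. Put
$$w_n(\ell_1,\ell_2)=E_0(h_n\phi_{12}\mid\ell_1,\ell_2)=E_0(g_n\phi_{12}\mid\ell_1,\ell_2).$$
By the conditional Cauchy–Schwarz inequality,
$$Ew_n=E_0(g_n\phi_{12}),\qquad Ew_n^2\le\zeta_n.\tag{7}$$

Fix $\ell_1<\ell_2$, and write $s=\ell_1/L$ and $t=\ell_2/L$. A tie among the $m$ labels has probability $O(1/L)$. Conditioning on the ranks $i<j$ of $\ell_1,\ell_2$ among these labels gives $w_n=W(s,t)+O(1/L)$, where
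$$W(s,t)=\sum_{(i,j)\notin\mathcal H}\gamma_{ij}\frac{(m-2)!\,s^{i-1}(t-s)^{j-i-1}(1-t)^{m-j}}{(i-1)!\,(j-i-1)!\,(m-j)!}.$$
Every term has $i\ge2$ and $j\ge4$. It is therefore divisible by $s$ and vanishes to order at least two at the origin. So Lemma 4(i) applies to $W$.

The coefficients of $W$ are bounded independently of $L$. Comparing Riemann sums with integrals gives
$$Ew_n=\langle1,W\rangle+O(1/L),\qquad Ew_n^2=\|W\|^2+O(1/L).$$
Combining Lemma 4(i), (7) and (C3), we obtain along the subsequence
$$\limsup_n E_0(g_n\phi_{12})/\zeta_n^{1/2}\le\bar e_m+CL^{-1/2}.$$
Pass to a further subsequence on which the ratio converges, and apply Lemma 2. For $L$ large enough, this proves the theorem. ∎

**Proof of Theorem 2.** Let $A$ be one of the scatter kernels, with $k$ arguments, and let $\Pi=\Pi_{\{1,\dots,k\}}$. By equivariance, $A$ commutes with every orthogonal map that fixes the range of $\Pi$ pointwise. Thus $A=\Pi A\Pi+c(I-\Pi)$ for a scalar $c$. The Frobenius bound gives $c=O(p^{-1/2})$. It follows that
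$$|u_1^TAu_1|\le C\,u_1^T\Pi u_1+o(1).$$
Use the notation $E_{\mathbf k}$ also for $k$ increasing scales. Lemma 5(ii) then gives
$$\limsup_n|E_{\mathbf k}(u_1^TAu_1)|\le C/K.\tag{8}$$

Repeat the construction in the preceding proof, now coloring $k$-subsets by the limits of $E_{\mathbf k}(u_i^TAu_i)$, $i\le k$. Apply Ramsey's theorem successively for the finitely many scatter kernels. For the resulting mixture, with $s=\ell/L$,
$$E_0\{\omega_A(R)\mid\ell\}=\sum_{i=2}^k\gamma_i\binom{k-1}{i-1}s^{i-1}(1-s)^{k-i}+O(1/L),$$
where the $\gamma_i$ are bounded. The term $i=1$ is absent by (8). The polynomial on the right vanishes at zero and has degree at most $k-1$.

By Lemma 5(i), $w_n=W+O(1/L)$, where $W$ is now symmetric, divisible by $st$, and of degree at most $m-2$. The proof ends as before, with Lemma 4(ii) in place of Lemma 4(i). ∎

**Proof of Theorem 3.** The traceless part of $\Pi_{\mathcal A}$ is a scatter kernel. For $p\ge m$, we have $k_\Lambda=p\operatorname{tr}(\Pi_{\mathcal A}^\circ\Pi_{\mathcal B}^\circ)$ almost surely. Thus $Q^{(m)}$ is of trace type and satisfies (C1). Lemma 6(i) gives (C2), and Lemma 5(i) gives $E_0(Q^{(m)}\mid\mathbf R)=0$.

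Given the radii, the variables $R_i^2\mathcal E_i$ are exponential with rates $R_i^{-2}$. The first is the smallest among $a+1$ of them with probability $R_1^{-2}/\sum_{i\le a+1}R_i^{-2}$. Computing this probability given $R_1$ in two ways yields
$$E\Big(1-R_1^{-2}\Big/\sum_{i\le a+1}R_i^{-2}\ \Big|\ R_1\Big)=E\{1-(1-\xi_1)^a\mid R_1\}.\tag{9}$$
By Lemma 5, (2) and (9), uniformly in $F$ and in the radii,
$$Mg_n=\sqrt2\,\big[E\{W_m(\xi_1,\xi_2)\mid R_1,R_2\}+o(1)\big]\phi_{12}.$$
Hence $M^2\zeta_n(F)=2v_m(F)+o(1)$. Jensen's inequality and Lemma 4(ii) give
$$\underline e_m^4=\{EW_m(\xi_1,\xi_2)\}^2\le v_m(F)\le E\{W_m(\xi_1,\xi_2)^2\}=\underline e_m^2.$$
This proves (C3) and the bounds on $e_m(F)$.

Let $Q_0^{(m)}$ be the statistic computed from the $X_i^0$. By (3) and Lemma 1,
$$nQ_0^{(m)}/\{2v_m(F_n)^{1/2}\}\xrightarrow{\mathcal L}N(0,1).$$
The difference $Q^{(m)}-Q_0^{(m)}$ is a U-statistic in the $X_i^0$. By Lemma 6(ii) and integration of (2), its mean is
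$$\delta\sum c_{ab}\frac{ab}{(a+1)(b+1)}+\delta\cdot o(1)=\underline e_m^2\delta+o(1/n).$$
Its first Hoeffding projection has variance $o(1/n)$ by Lemma 6(iii). Its kernel has second moment $o(1)$ by Lemma 6(i). Its variance is therefore $o(n^{-2})$, and
$$\frac{n\{Q^{(m)}-\underline e_m^2\delta\}}{2v_m(F_n)^{1/2}}\xrightarrow{\mathcal L}N(0,1).\tag{10}$$

Finally, Lemma 6(i) shows that either version of $\hat\zeta$ has mean $\zeta_n(F_n)+o(1)$ and variance $O(1/n)$. Thus $n\hat\sigma/\{2v_m(F_n)^{1/2}\}\to1$ in probability, and the result follows from (10). ∎

### Appendix C: Proof of Corollaries

**Proof of Corollary 1.** The inequalities and the statement about trace type follow from Theorems 1–3. Clearly $\bar e_m^2=1-2m^{-2}+O(m^{-3})$.

Let $N_1,N_2$ be independent with $P(N_i=j)=\pi_j$. Then $P(N_i\ge j)=j^{-2}$ and $EN_i<\infty$. Put $r=m-1$. Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$,
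$$1-\underline e_m^2=P(N_1+N_2\ge r)\le2\sum_{j\le r/2}\frac{\pi_j}{(r-j)^2}+\frac{16}{r^4}\le\frac2{r^2}+O(r^{-3}).$$
Taking square roots gives the expansion of $e_m^*$. ∎

**Proof of Corollary 2.** Put $a_{ij}=R_i/(R_i^2+R_j^2)^{1/2}$, so that $Ea_{12}^2=1/2$.

(i) By (9), $E(\xi_1\mid R_1)=E(a_{12}^2\mid R_1)$. Hence $\kappa=4E[\{E(\xi_1\mid R_1)\}^2]$, which lies in $[1,4/3]$ by Jensen's inequality. Since $W_4=9st/4$, we have $v_4^{1/2}=9\kappa/16$. The limit now follows from (10) and $\sigma_0\sim2/n$.

Constant $R$ gives $\kappa=1$. If $\log R$ is uniform on $[0,t]$, then $\kappa\to4/3$ as $t\to\infty$.

(ii) As $p\to\infty$, $R_i^2/p\to S_i$ in probability. The function $s\mapsto E\{s/(s+S_2)\}$ is strictly increasing, and its mean at $s=S_1$ is $1/2$. So $\lim\kappa(F_n)>1$.

Let $k_S=2p\,U_{12}^TU_{34}\,U_{32}^TU_{14}$ and $G_{ij}=\sqrt p\,u_i^Tu_j$. Under $H_0$, uniformly in the radii,
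$$\sqrt p\,U_{12}^TU_{34}=a_{12}a_{34}G_{13}-a_{12}a_{43}G_{14}-a_{21}a_{34}G_{23}+a_{21}a_{43}G_{24}+o_p(1).$$
The same expansion holds with 1 and 3 exchanged. Each left side is $\sqrt p$ times the inner product of two independent uniform directions, so all its moments are bounded. The $G_{ij}$ are asymptotically independent standard normal variables. Therefore, uniformly in $F$,
$$E_0k_S=4E(a_{12}a_{14}a_{32}a_{34})+o(1).\tag{11}$$

For the fixed mixture, the limit in (11) is $4E\{\lambda(S_2,S_4)^2\}$, where
$$\lambda(s,t)=E\frac{S_1}{\{(S_1+s)(S_1+t)\}^{1/2}}.$$
The Cauchy–Schwarz inequality gives $\lambda(s,t)^2\le\lambda(s,s)\lambda(t,t)$. It is strict for $s\ne t$, because $S_1$ is not constant. Since $E\lambda(S_2,S_2)=1/2$, the limit in (11) is less than one. As $\operatorname{var}(\tilde Q_S)=O(1/n)$, the statistic converges in probability to a negative constant. The same inequality shows that $E_0U_{12}^TU_{13}\to E\lambda(S_2,S_3)<1/2$.

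(iii) Condition (C1) is clear, and the moment bound just noted gives (C2). For independent standard normal $N_e$,
$$\sum_eE\Big\{\Big(\sum_f b_fN_f\Big)\Big(\sum_fb_f'N_f\Big)\frac{N_e^2-1}{\sqrt2}\Big\}=\sqrt2\sum_fb_fb_f' .$$
The expansion in (ii) thus gives, uniformly in $F$,
$$ME_0(g_n\phi_{12})=\sum_{i<j\le4}E_0(k_S\phi_{ij})=\sqrt2\,E_0k_S+o(1).$$
Two applications of Jensen's inequality show that $E(a_{12}a_{14}a_{32}a_{34})\ge(Ea_{12})^4\ge1/16$. Together with (11) and $\zeta_n\ge\{E_0(g_n\phi_{12})\}^2$, this proves (C3). Now apply Theorem 1 with $m=4$. ∎
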